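\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Ek}{\mathbf{E_{0_k}}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Symmetric semimonotone matrices of exact order $k$]
{On the determinant and rank of symmetric semimonotone matrices of exact order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine, up to absolute constants, when a symmetric $n\times n$ semimonotone (equivalently, copositive) matrix of exact order $k$, where $1\le k<n$, can be singular. Put $s=n-k$. We show that every such matrix is invertible and has exactly one negative eigenvalue if $k\le cs^2$, where $c>0$ is an absolute constant. We construct singular symmetric $\Z$-matrices of exact order $k$ whenever $k>s^2$ and $k\ge3$. Thus, for symmetric matrices, the answer to a question of Chauhan and Dubey on the sign of the determinant changes at $k=n-\Theta(\sqrt n)$. We also show that, for $s\ge2$, the least rank of such a symmetric matrix is $\Theta(\min\{n,s^3\log n\})$. Both results rest on a structure theorem: if $s\ge2$, $n\ge5s$ and the diagonal entries equal one, then every principal submatrix of order $2s$ is at bounded distance from $I-J/s$ in the $\ell_\infty\to\ell_1$ norm, where $J$ is the all-ones matrix.
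\end{abstract}

\maketitle

\section{Introduction}

A real square matrix $A$ is semimonotone if every nonzero vector $x\ge0$ has a positive entry $x_i$ for which $(Ax)_i\ge0$. These matrices are basic in the theory of the linear complementarity problem (see \cite{CPS,TW}), and the symmetric ones are exactly the copositive matrices. The minimal symmetric matrices outside the class, called almost copositive, are well understood. Each of them has exactly one negative eigenvalue and a nonpositive inverse \cite{CHL,Val86,Val89}.

Chauhan and Dubey \cite{CD} call an $n\times n$ matrix semimonotone of exact order $k$ if its semimonotone principal submatrices are precisely those of order at most $n-k$. For $k=2$, they prove that the determinant is negative if $n=3$ or if the matrix is a $\Z$-matrix \cite[Theorems 3.6 and 3.9]{CD}. They ask whether, for all $1\le k<n$, the determinant is negative and the inverse is a $\Z$-matrix \cite[Remark 4.1]{CD}. For $\Z$-matrices, the bound of Friedland and Nabben on the second real eigenvalue gives a nonpositive determinant when $n-k\ge\lfloor n/2\rfloor$ (see \cite{FN,Nab}). We know of no published result that controls the sign for larger $k$.

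We find how far the negativity of the determinant extends for symmetric matrices, with no assumption on the signs of the entries. Put $s=n-k$. For an absolute constant $c>0$, the determinant is negative, and there is exactly one negative eigenvalue, whenever $1\le k\le cs^2$. This covers all positive exact orders up to $n-\sqrt{n/c}$. In the other direction, singular symmetric $\Z$-matrices of exact order $k$ exist whenever $n-\sqrt n+1\le k<n$. We then measure how singular a symmetric matrix of exact order $k$ can be: for $2\le s<n$, the least rank is $\Theta(\min\{n,s^3\log n\})$. The inverse $\Z$-matrix property fails much earlier, and we give an invertible symmetric counterexample for all $3\le k<n$.

The main step is to show that, for $s\ge2$ and $n\ge5s$, a symmetric matrix of exact order $n-s$ with unit diagonal is close to $I-J/s$ on every set of $2s$ indices. The closest earlier result is due to Blekherman, Dey, Shu and Sun \cite[Theorem 2.3]{BDSS}. They show that, for $2<s<n-1$, an invertible symmetric matrix whose principal submatrices of order $s$ are all singular and positive semidefinite is diagonally congruent to $I-J/s$. Like them, we use induction through Schur complements, but our hypotheses are only inequalities. Copositivity cannot be replaced by conditions on the signs of the minors. Indeed, for all $1\le s<n$, Belton, Guillot, Khare and Putinar \cite[proof of Theorem 3.1]{BGKP} construct matrices with $n-s$ negative eigenvalues whose principal minors are positive up to order $s$ and negative in order $s+1$.

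Section~\ref{sec:prelim} fixes the notation and lists the known results that we need. The structure theorem is proved in Section~\ref{sec:structure}. Section~\ref{sec:det} treats the determinant and the inverse, and Section~\ref{sec:rank} treats the rank.

\section{Preliminaries}\label{sec:prelim}

All matrices are real, and inequalities between them are entrywise. We write $e_i$ for a standard unit vector, $\one$ for an all-ones vector, $J=\one\one^T$, and $\one_\alpha$ for the indicator vector of an index set $\alpha$. The complement of $\alpha$ is $\bar\alpha$. The submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha\beta}$, and $A_\alpha=A_{\alpha\alpha}$. Logarithms are natural, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The rows and columns of the Schur complement $A/A_\alpha=A_{\bar\alpha}-A_{\bar\alpha\alpha}A_\alpha^{-1}A_{\alpha\bar\alpha}$ keep their original labels. If $A$ is symmetric and $A_\alpha$ is positive definite, then
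\begin{gather}
u^T(A/A_\alpha)u=\min\{x^TAx: x_{\bar\alpha}=u\},\label{eq:min}\\
(Ax)_\alpha=0\quad\Longrightarrow\quad (Ax)_{\bar\alpha}=(A/A_\alpha)x_{\bar\alpha}.\label{eq:elim}
\end{gather}
For any matrix $M$, put
\[
\cut M=\max\{x^TMy:\|x\|_\infty\le1,\ \|y\|_\infty\le1\}.
\]
This is the $\ell_\infty\to\ell_1$ norm. It does not increase on passing to a submatrix.

\smallskip
Copositive matrices and $\Z$-matrices: A symmetric matrix $A$ is \emph{copositive} if $x^TAx\ge0$ whenever $x\ge0$. It is \emph{almost copositive} if it is not copositive but all its proper principal submatrices are. A \emph{$\Z$-matrix} has no positive entry off the diagonal. A symmetric $\Z$-matrix is copositive if and only if it is positive semidefinite, since $x^TAx\ge|x|^TA|x|$.

\smallskip
Exact order and level: The class of semimonotone matrices of exact order $k$ is written $\Ek$. Let $1\le k<n$ and $s=n-k$. By \cite[Theorem 4.8]{CD}, a symmetric $A\in\R^{n\times n}$ lies in $\Ek$ if and only if all its principal submatrices of order $s+1$ are almost copositive. In this case we say that $A$ has \emph{level} $s$. Thus a matrix of level $s$ is always symmetric.

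\smallskip
Besides Ramsey's theorem and L\'evy's maximal inequality, we need three known results.

\begin{theorem}[\cite{CHL,Val86,Val89}]\label{thm:almost}
Let $M$ be almost copositive of order $m\ge2$. Then $M$ is invertible, $M^{-1}\le0$, and $M$ has exactly one negative eigenvalue. Its principal submatrices of order $m-1$ are positive semidefinite, and those of smaller order are positive definite.
\end{theorem}

\begin{theorem}[Littlewood--Orlicz; see \cite{Blei}, Chapter II]\label{thm:orlicz}
Every real matrix $M$ satisfies $\sum_i\big(\sum_j|m_{ij}|\big)^2\le3\cut M^2$. In particular, at most $3\cut M^2/\eta^2$ rows of $M$ have $\ell_1$-norm greater than $\eta>0$.
\end{theorem}

\begin{theorem}[\cite{FR}, Theorem 9.2]\label{thm:rip}
Let $1\le m\le n$ and $0<\theta<1$. There is $F\in\R^{d\times n}$ with $d=O(\theta^{-2}m\log(\eu n/m))$ such that $\big|\|Fx\|_2^2-\|x\|_2^2\big|\le\theta\|x\|_2^2$ for all $x$ with at most $m$ nonzero entries.
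\end{theorem}

\section{Structure of Symmetric Semimonotone Matrices of Exact Order $k$}\label{sec:structure}

In this section, we first collect the sign properties of matrices of level $s$. We then compare these matrices with $I-J/s$, the simplest matrix of that level.

\subsection{Schur Complements and Signs}

Part (b) of the following result is proved as in \cite[Proposition 3.8]{CD}.

\begin{proposition}\label{prop:basic}
Let $A\in\R^{n\times n}$ have level $s$. Then the following hold:
\begin{itemize}
\item[(a)] If $|\alpha|\le s$, then $A_\alpha$ is positive semidefinite. If $|\alpha|<s$, then $A_\alpha$ is positive definite and $A/A_\alpha$ has level $s-|\alpha|$.
\item[(b)] Each row of $A$ has at most $s-1$ nonnegative off-diagonal entries.
\item[(c)] If $w$ is supported on $\alpha$, $|\alpha|=s+1$ and $(Aw)_\alpha\le0$, then $Aw\le0$.
\end{itemize}
\end{proposition}

\begin{proof}
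(a) The claims about $A_\alpha$ follow from Theorem~\ref{thm:almost}. Let $\beta\subseteq\bar\alpha$. By \eqref{eq:min}, $(A/A_\alpha)_\beta$ is positive semidefinite if $|\alpha|+|\beta|=s$, and is not copositive if $|\alpha|+|\beta|=s+1$.

(b) If $|\alpha|=s+1$, then $A_\alpha$ maps the vector $-A_\alpha^{-1}\one\ge0$ to $-\one$. Hence every row of $A_\alpha$ has a negative entry, which must lie off the diagonal.

(c) By linearity, we may assume that $w_\alpha=-A_\alpha^{-1}e_i\ge0$ for some $i\in\alpha$. Choose $\beta\subseteq\alpha\setminus\{i\}$ with $|\beta|=s-1$. By \eqref{eq:elim}, $(Aw)_{\bar\beta}=(A/A_\beta)w_{\bar\beta}$. The matrix $A/A_\beta$ has level $1$, so its off-diagonal entries are negative by (b). Hence $(Aw)_j\le0$ for $j\notin\alpha$.
\end{proof}

\begin{definition}
A matrix $A$ of level $s\ge2$ is \emph{normalized} if its diagonal entries equal $1$. Its \emph{deviation} is the matrix $H$ defined by
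\[
A=I-\tfrac1sJ+H.
\]
Put $\varepsilon=10^{-5}$. An index set $\nu$ is \emph{tame} if $2s\le|\nu|\le5s$ and every row of $H_\nu$ has $\ell_1$-norm at most $\varepsilon$.
\end{definition}

By Proposition~\ref{prop:basic}(a), every matrix $A$ of level $s\ge2$ has a \emph{normalization} $DAD$ of the same level, where $D$ is a positive diagonal matrix. The entries of a normalized matrix lie in $[-1,1]$, and $h_{ii}=1/s$.

\subsection{The Distance from $I-J/s$}

We show that one large tame set forces the deviation to be small everywhere. We then obtain such a set by induction on $s$. Up to the end of Lemma~\ref{lem:spread}, $A$ is a normalized matrix of level $s\ge10^{10}$.

Let $\nu$ be tame and $\Gamma=\cut{H_\nu}$. For $\alpha\subseteq\nu$, the matrix $I+H_\alpha$ is positive definite, and its inverse has $\ell_\infty\to\ell_\infty$ norm at most $2$. Put
\[
w^\alpha=(I+H_\alpha)^{-1}\one,\qquad \phi(\alpha)=s-\one^Tw^\alpha,\qquad f(\alpha)=\one^TH_\alpha\one .
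\]
Since $w^\alpha-\one=-H_\alpha w^\alpha$, we have
\begin{equation}\label{eq:w}
\begin{gathered}
\|w^\alpha-\one\|_\infty\le2\varepsilon,\qquad \|w^\alpha-\one\|_1\le2\Gamma,\\
\big|\phi(\alpha)-(s-|\alpha|)-f(\alpha)\big|=\big|(H_\alpha\one)^T(w^\alpha-\one)\big|\le2\varepsilon\Gamma .
\end{gathered}
\end{equation}
The matrix $A_\alpha=I+H_\alpha-J/s$ is positive semidefinite exactly when $\phi(\alpha)\ge0$. It is positive definite exactly when $\phi(\alpha)>0$, and then
\begin{equation}\label{eq:SM}
A_\alpha^{-1}=(I+H_\alpha)^{-1}+w^\alpha(w^\alpha)^T/\phi(\alpha).
\end{equation}

For $t\in\{s-1,s,s+1\}$, let $\mathcal P_t=\{z\in[0,1]^\nu:\one^Tz=t\}$. This is the convex hull of the vectors $\one_\alpha$ with $\alpha\subseteq\nu$ and $|\alpha|=t$. Its center $z_0=(t/|\nu|)\one$ has entries in $[1/6,5/6]$. If $x\in[-1,1]^\nu$ has mean $\bar x$, then $z=z_0+(x-\bar x\one)/12$ lies in $\mathcal P_t$. Thus
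\begin{equation}\label{eq:dec}
x=12z+\lambda z_0,\qquad z,z_0\in\mathcal P_t,\quad|\lambda|\le18 .
\end{equation}
In particular, every matrix $M$ with columns indexed by $\nu$ satisfies
\begin{equation}\label{eq:slice}
\cut M\le30\max\{\|M\one_\alpha\|_1:\alpha\subseteq\nu,\ |\alpha|=t\}.
\end{equation}

\begin{lemma}\label{lem:tame}
Let $\nu$ be tame. Then the following hold:
\begin{itemize}
\item[(a)] $\cut{H_\nu}=O(1)$.
\item[(b)] $\sum_{j\in\nu}|a_{lj}|=O(1)$ for every $l\in\{1,\dots,n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\alpha\subseteq\nu$ have $s$ elements, and let $j\in\nu\setminus\alpha$. Then $f(\alpha)=\one^TA_\alpha\one\ge0$. Since $\phi(\alpha\cup\{j\})<0$, \eqref{eq:w} gives
\[
f(\alpha)\le f(\alpha\cup\{j\})+2\varepsilon\le2+2\varepsilon\Gamma .
\]
Now let $\alpha\subseteq\nu$ with $|\alpha|\ne s$. There are more than $s$ indices $i\in\nu$ whose removal from, or addition to, $\alpha$ brings its size closer to $s$. As $\|H_\nu\one_\alpha\|_1\le\Gamma$, one of them satisfies $|(H_\nu\one_\alpha)_i|\le\Gamma/s$. Removing or adding it changes $f$ by at most $(2\Gamma+1)/s$. Hence, for all $\alpha\subseteq\nu$,
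\[
|f(\alpha)|\le2+2\varepsilon\Gamma+\big||\alpha|-s\big|(2\Gamma+1)/s .
\]
Given $z\in\mathcal P_s$, put each $i$ into $\alpha$ independently with probability $z_i$. Then $\mathbb E\big||\alpha|-s\big|\le\sqrt s\le\varepsilon s$, and
\[
\mathbb Ef(\alpha)-z^TH_\nu z=\sum_i(z_i-z_i^2)/s\in[0,1].
\]
Therefore $|z^TH_\nu z|\le4(1+\varepsilon\Gamma)$. Applying this to $z,z'\in\mathcal P_s$ and to their midpoint gives $|z^TH_\nu z'|\le12(1+\varepsilon\Gamma)$. By \eqref{eq:dec}, $\Gamma\le30^2\cdot12(1+\varepsilon\Gamma)=10800+0.108\,\Gamma$, which proves (a).

(b) This is clear for $l\in\nu$. Otherwise, let $a=A_{\nu l}$, and let $\alpha\subseteq\nu$ have $s-1$ elements. As $A_{\alpha\cup\{l\}}$ is positive semidefinite, $a_\alpha^TA_\alpha^{-1}a_\alpha\le1$. By \eqref{eq:SM}, \eqref{eq:w} and (a), we get $(a_\alpha^Tw^\alpha)^2\le\phi(\alpha)=O(1)$, and so $|a^T\one_\alpha|\le O(1)+2\varepsilon\|a\|_1$. Now \eqref{eq:slice} gives $\|a\|_1\le O(1)+60\varepsilon\|a\|_1$, which proves (b).
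\end{proof}

In the next result, we test a small index set $\beta$ by completing it to a set of size $s$ or $s+1$ with indices from a tame set. Let $\Delta_\beta=\{u\in\R^\beta:u\ge0,\ \one^Tu=1\}$.

\begin{lemma}\label{lem:test}
There is an absolute constant $C_1$ with the following property. Let $\alpha$ be a subset of a tame set with $|\alpha|=s+1$, and put $\mu_l=-A_{l\alpha}w^\alpha$ for $l\notin\alpha$. Then $0\le\mu_l\le C_1$. Suppose further that $\beta\subseteq\bar\alpha$ has $p$ elements, $2\le p<s$, and that all entries of $A_{\alpha\beta}$ have modulus at most $\eta\le1$. Then the following hold:
\begin{itemize}
\item[(a)] $(\mu_\beta^Tu)^2\le(p+C_1)\,u^TA_\beta u+O(p^2\eta)$ for every $u\in\Delta_\beta$.
\item[(b)] $(\mu_\beta^Tu)^2\ge(p-C_1)\,u^TA_\beta u-O(p^2\eta)$ for some $u\in\Delta_\beta$.
\item[(c)] $\mu_l=-A_{l\alpha}\one+O(\eta)$ for $l\in\beta$.
\end{itemize}
\end{lemma}

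\begin{proof}
We have $A_\alpha w^\alpha=(\phi(\alpha)/s)\one<0$, so $\mu_l\ge0$ by Proposition~\ref{prop:basic}(c). The upper bound on $\mu_l$ and part (c) follow from Lemma~\ref{lem:tame} and \eqref{eq:w}.

Take $\gamma\subseteq\alpha$ with $s-p$ or $s+1-p$ elements. Then $\phi(\gamma)>0$ and $\phi(\gamma)=p+O(1)$. For $u\in\Delta_\beta$, the vector $b=A_{\gamma\beta}u$ has $\|b\|_\infty\le\eta$ and $\|b\|_1=O(1)$. Hence $b^T(I+H_\gamma)^{-1}b=O(\eta)$ and
\[
b^Tw^\gamma=b^T\one+O(\eta)=-\mu_\beta^Tu+O(p\eta).
\]
By \eqref{eq:SM},
\[
\phi(\gamma)\,u^T(A/A_\gamma)_\beta u=\phi(\gamma)\,u^TA_\beta u-(\mu_\beta^Tu)^2+O(p^2\eta).
\]
If $|\gamma|=s-p$, the left side is nonnegative for every $u\in\Delta_\beta$. If $|\gamma|=s+1-p$, it is negative for some $u\in\Delta_\beta$. Since $u^TA_\beta u\ge0$, this gives (a) and (b).
\end{proof}

We use this test twice. First, it confines the large entries to a few rows and columns.

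\begin{lemma}\label{lem:large}
For every $\eta>0$, there is $L=L(\eta)$ with the following property. If $s\ge L$ and $A$ has a tame set, then, after deleting at most $L$ indices, all remaining off-diagonal entries of $A$ have modulus at most $\eta$.
\end{lemma}

\begin{proof}
Suppose that this fails for some $\eta$. In each counterexample, take a maximal family of disjoint pairs $\{i,j\}$ with $|a_{ij}|>\eta$. We obtain, for every $m$, a normalized matrix of level $s\ge m^4$ with a tame set $\nu$ such that, after relabeling, $|a_{2i-1,2i}|>\eta$ for $i=1,\dots,m$.

By Lemma~\ref{lem:tame}(b), each row has $O(\sqrt s)$ entries of modulus greater than $s^{-1/2}$ in the columns $\nu$. So, for large $m$, there is $\alpha\subseteq\nu\setminus\{1,\dots,2m\}$ with $|\alpha|=s+1$ and $|a_{lj}|\le s^{-1/2}$ for all $l\le2m$ and $j\in\alpha$. Define $\mu$ as in Lemma~\ref{lem:test}.

Pass to a subsequence of $m$ along which every $a_{ij}$ and every $\mu_i$ converges, and use the same letters for the limits. By Proposition~\ref{prop:basic}(a), $(a_{ij})_{i,j\ge1}$ is the Gram matrix of unit vectors $\xi_1,\xi_2,\dots$ in a Hilbert space. Parts (a) and (b) of Lemma~\ref{lem:test} hold for this matrix, without error terms, for every finite $\beta$ with $|\beta|\ge2$.

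The sequence $\xi_i$ tends weakly to zero. Otherwise, there are a unit vector $\xi$ and $\kappa>0$ with $\langle\xi_i,\xi\rangle\ge\kappa$ for infinitely many $i$. Part (b), applied to $p$ such indices, then gives $C_1^2\ge(p-C_1)\kappa^2$ for all large $p$, which is impossible.

Along a subsequence of $i$, we have $\mu_{2i-1}\to\mu'$, $\mu_{2i}\to\mu''$ and $a_{2i-1,2i}\to\rho$, where $\mu',\mu''\ge0$ and $|\rho|\ge\eta$. By weak convergence, we can choose $p$ pairs arbitrarily far along this subsequence so that the inner products between different pairs are arbitrarily small. As the simplex is compact, (a) and (b) pass to the limit again. They therefore hold for the direct sum of $p$ copies of
$\left[\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right]$,
with $\mu=(\mu',\mu'',\dots,\mu',\mu'')$, and for its principal submatrices.

On the first members of the pairs, the quadratic form has minimum $1/p$ over the simplex. Hence $|(\mu')^2-1|\le C_1/p$ for all large $p$, so $\mu'=1$. Likewise, $\mu''=1$. On all $2p$ indices, the minimum is $(1+\rho)/(2p)$. Hence, for all large $p$,
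\[
(2p-C_1)(1+\rho)\le2p\le(2p+C_1)(1+\rho).
\]
This forces $\rho=0$, a contradiction.
\end{proof}

Second, the test shows that a tame set can absorb all but a bounded number of any $2s$ indices.

\begin{lemma}\label{lem:spread}
There are absolute constants $s_0$ and $C_2$ such that, if $s\ge s_0$ and $A$ has a tame set of size $3s$, then $\cut{H_\gamma}\le C_2$ whenever $|\gamma|\le2s$.
\end{lemma}

\begin{proof}
Let $p\ge2$ be an integer, to be fixed below. Put $\eta=p^{-3}$, $L=L(\eta)$ and $s_0=\max\{L,p^3,10^{10}\}$. Until $p$ is fixed, the implied constants do not depend on it. Let $\omega$ be the union of $\gamma$ and the given tame set, without the indices deleted in Lemma~\ref{lem:large}. Then $|\omega|\le5s$, and $\omega$ contains a tame set. Let $\nu$ be a largest tame subset of $\omega$.

Suppose that $\omega\setminus\nu$ contains a set $\delta$ of $p$ indices. Take any $\alpha\subseteq\nu$ with $|\alpha|=s+1$, and any $\beta\subseteq\delta$ with $|\beta|\ge2$. For $u\in\Delta_\beta$, we have $u^TA_\beta u=\|u\|_2^2+O(\eta)$ and $p^2\eta=1/p\le\|u\|_2^2$. Since $\mu\ge0$, Lemma~\ref{lem:test}(a) and (b) give
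\[
\sum_{l\in\beta}\mu_l^2=\max_{u\in\Delta_\beta}\frac{(\mu_\beta^Tu)^2}{\|u\|_2^2}=|\beta|+O(1).
\]
The estimate $\sum_{l\in\beta}\mu_l^2=|\beta|+O(1)$ is also true for $|\beta|\le1$. Applying it to the indices with $\mu_l\ge1$ and to those with $\mu_l<1$, we get
\[
\sum_{l\in\delta}|\mu_l-1|\le\sum_{l\in\delta}|\mu_l^2-1|=O(1).
\]
By Lemma~\ref{lem:test}(c) and $1/s\le\eta$, we have $H_{l\alpha}\one=1-\mu_l+O(\eta)$ for $l\in\delta$. Thus $\|H_{\delta\nu}\one_\alpha\|_1=O(1)$, and \eqref{eq:slice} gives $\cut{H_{\delta\nu}}=O(1)$. Also, $\cut{H_\delta}\le2p^2\eta$. Together with Lemma~\ref{lem:tame}(a), this yields $\cut{H_{\nu\cup\delta}}=O(1)$.

By Theorem~\ref{thm:orlicz}, the number of rows of $H_{\nu\cup\delta}$ with $\ell_1$-norm greater than $\varepsilon$ is bounded by a constant independent of $p$. Fix $p$ larger than this constant. Deleting these indices from $\nu\cup\delta$ leaves a tame set larger than $\nu$, a contradiction.

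Hence $|\gamma\setminus\nu|\le L+p$, and the two parts of Lemma~\ref{lem:tame} bound $\cut{H_\gamma}$ by an absolute constant.
\end{proof}

We can now prove the structure theorem.

\begin{theorem}\label{thm:structure}
There is an absolute constant $C_0\ge1$ with the following property. Let $A\in\R^{n\times n}$ be a symmetric $\Ek$-matrix with unit diagonal, where $s=n-k\ge2$ and $n\ge5s$. Then
\[
\big\|\big(A-I+\tfrac1sJ\big)_\gamma\big\|_\square\le C_0\qquad\text{whenever }|\gamma|\le2s .
\]
\end{theorem}

\begin{proof}
Let $s_1\ge s_0$ be a large integer depending only on $C_2$ and $s_0$, and let $k_0$ be large in terms of $s_1$. If $s<s_1$ or $k<k_0$, then $s$ is bounded, because $s\le k/4$, and the claim is trivial. So fix $k\ge k_0$. By Lemma~\ref{lem:spread}, it suffices to show that $A$ has a tame set of size $3s$. We prove this by induction on $s$, for $s_1\le s\le k/4$.

Let $s=s_1$. By Ramsey's theorem, some principal submatrix of order $3s$ has all its off-diagonal entries in an interval $[b,b+s^{-2}]$. Copositivity in order $s$ gives $b+s^{-2}\ge-1/(s-1)$. Moreover, $b<-1/s$, since otherwise its principal submatrices of order $s+1$ would dominate the positive semidefinite matrix $(1+1/s)I-J/s$ entrywise. Thus $|h_{ij}|\le3s^{-2}$ for distinct $i,j$ in this index set. The row norms are at most $10/s$, so the set is tame.

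Let $s>s_1$. The implied constants below do not depend on $s_1$ or $k_0$. By Proposition~\ref{prop:basic}(b), there is a set $\omega$ of $4s$ indices with $a=A_{\omega n}<0$. The normalization $B$ of $A/A_{\{n\}}$ has level $s-1$ and exact order $k$, and
\[
A_\omega=DB_\omega D+aa^T,\qquad D=\operatorname{diag}\Big(\sqrt{1-a_j^2}\Big)_{j\in\omega}.
\]
Put $G=B_\omega-I+J/s$. Split $\omega$ into five parts of size at most $s-1$. The induction hypothesis and Lemma~\ref{lem:spread}, applied to unions of two parts, give $\cut G=O(1)$. By Theorem~\ref{thm:orlicz}, after deleting $O(1)$ indices from $\omega$, every row of $G$ has $\ell_1$-norm at most $1/2$. The spectral norm of $G$ is then at most $1/2$.

We claim that $\|a\|_1=O(1)$. Let $\alpha\subseteq\omega$ have $s+1$ elements, and choose $w\ge0$ with $w^TA_\alpha w<0$. Scale it so that $u=D_\alpha w=\one+g$ with $\one^Tg=0$. Since $a<0$ and $w\ge u\ge0$,
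\[
0>u^TB_\alpha u+(a_\alpha^Tw)^2\ge\tfrac12\|g\|_2^2-O(1+\|g\|_2)+\Big(\sum_{j\in\alpha}|a_j|u_j\Big)^2 .
\]
Hence $\|g\|_2=O(1)$ and $\sum_{j\in\alpha}|a_j|u_j=O(1)$. At most $4\|g\|_2^2$ indices have $u_j<1/2$, so $\|a_\alpha\|_1=O(1)$. Four such sets cover $\omega$, which proves the claim.

Since $0\le1-d_{jj}\le|a_j|$, every term on the right of
\[
H_\omega=(D^2-I)+\tfrac1s(J-DJD)+DGD+aa^T
\]
has norm $\cut{\cdot}$ at most $O(1)$. By Theorem~\ref{thm:orlicz}, deleting $O(1)$ further indices makes all row norms at most $\varepsilon$. If $s_1$ is large, at least $3s$ indices remain, and any $3s$ of them form a tame set.
\end{proof}

Let $\|z\|_{[s]}$ be the sum of the $s$ largest of the numbers $|z_i|$, and put
\[
N(z)=\max\{\|z\|_\infty,\ \|z\|_1/s\}.
\]
The unit ball of $N$ is the convex hull of the $\{0,\pm1\}$-vectors with $s$ nonzero entries. Hence, under the hypotheses of Theorem~\ref{thm:structure},
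\begin{equation}\label{eq:top}
\|Hz\|_{[s]}\le C_0N(z)\qquad\text{for all }z\in\R^n .
\end{equation}

\section{Determinants of Symmetric Semimonotone Matrices of Exact Order $k$}\label{sec:det}

In this section, we locate the exact orders at which singular matrices first appear. When a second nonpositive eigenvalue appears, so does a vector of the following kind.

\begin{definition}
A vector $x\in\R^n$ is \emph{critical} for $A\in\R^{n\times n}$ if $x_n\ne0$ and $(A+te_ne_n^T)x=0$ for some $t\ge0$.
\end{definition}

Let $A$ have level $s$ and a critical vector $x$. If $n\notin\alpha$ and $|\alpha|<s$, then $x_{\bar\alpha}$ is critical for $A/A_\alpha$ by \eqref{eq:elim}. Also, $D^{-1}x$ is critical for $DAD$ when $D$ is a positive diagonal matrix. Small values of $k$ can be handled by signs alone.

\begin{lemma}\label{lem:small}
If $A\in\R^{n\times n}$ has level $s$ and $2\le k=n-s\le s$, then $A$ has no critical vector.
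\end{lemma}

\begin{proof}
Suppose that $x$ is critical. Since $n-1\ge2k-1$, we may assume, replacing $x$ by $-x$ if necessary, that $k$ of the entries $x_1,\dots,x_{n-1}$ are nonnegative. Take the Schur complement on the other $s-1$ of these indices. This reduces us to the case $s=1$, $n\ge3$ and $x_1,\dots,x_{n-1}\ge0$. The diagonal of $A$ is now nonnegative, and all other entries are negative.

If $x_n>0$, the first two equations give $A_{\{1,2\}}x_{\{1,2\}}>0$. This is impossible, because $A_{\{1,2\}}^{-1}\le0$ and $x_{\{1,2\}}\ge0$. If $x_n<0$, then $0\le(Ax)_n\le\sum_{j<n}a_{nj}x_j$, so $x_1=\dots=x_{n-1}=0$. But then $(Ax)_1=a_{1n}x_n\ne0$.
\end{proof}

The next result shows that a critical vector is concentrated when $n$ is small compared with $s^2$. This is the source of the quadratic threshold.

\begin{lemma}\label{lem:conc}
There are absolute positive integers $C_3,C_4$ such that the following hold for every normalized $A\in\R^{n\times n}$ of level $s\ge2$ with $n\ge5s$:
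\begin{itemize}
\item[(a)] If $n<s^2/C_3$, $x$ is critical and $x'=x-x_ne_n$, then $\|x'\|_{[s]}\le C_3\|x'\|_\infty$.
\item[(b)] If $\alpha$ and $\beta$ are disjoint and $|\alpha|+|\beta|\le s$, then at most $C_4$ indices $j\in\beta$ satisfy $(A/A_\alpha)_{jj}<1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $m=N(x')$. The last equation reads $(1+t)x_n=\one^Tx'/s-(Hx')_n$. By \eqref{eq:top}, $|x_n|\le(1+C_0)m$. Thus $m>0$ and $N(x)=O(m)$, so $\|Hx\|_{[s]}=O(m)$ and $\|Hx\|_1=O(nm/s)$.

With $\lambda=\one^Tx/s$, the other equations read $x_j=\lambda-(Hx)_j$. Summing them gives
\[
(n-1-s)|\lambda|\le|x_n|+\|Hx\|_1,
\]
so $\lambda=O(m/s)$. It follows that $\|x'\|_{[s]}\le C_3m$ for an absolute constant $C_3$. If $n<s^2/C_3$, then $\|x'\|_1/s\le(n/s^2)\|x'\|_{[s]}<m$. Therefore $m=\|x'\|_\infty$.

(b) Let $\gamma$ be the set of these indices, and assume that it is nonempty. The matrix $(A/A_\alpha)_\gamma$ is positive semidefinite with trace less than $|\gamma|/4$, so at least half of its eigenvalues are at most $1/2$. The minimizer in \eqref{eq:min} depends linearly on $u$ and has Euclidean norm at least $\|u\|_2$. Hence $z^TAz\le\|z\|_2^2/2$ on a subspace of $\R^{\alpha\cup\gamma}$ of dimension at least $|\gamma|/2$. Restricting to $\one^Tz=0$, we see that $H_{\alpha\cup\gamma}$ has at least $|\gamma|/2-1$ eigenvalues that are at most $-1/2$. By Theorems~\ref{thm:orlicz} and \ref{thm:structure}, the squares of its eigenvalues sum to at most $3C_0^2$. Thus $|\gamma|\le2+24C_0^2$.
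\end{proof}

Applied to successive Schur complements, Lemma~\ref{lem:conc} makes a critical vector decay geometrically. The signs of the entries of those Schur complements rule this out.

\begin{lemma}\label{lem:nocrit}
There is an absolute constant $K\ge5$ such that no $A\in\R^{n\times n}$ of level $s$ with $Ks\le n\le s^2/K$ has a critical vector.
\end{lemma}

\begin{proof}
We take $K$ large in terms of $C_3$, $C_4$ and the absolute constant $p$ below. Since $s\ge K^2$, this also makes $s$ large. Suppose that $A$ is normalized, that $x$ is critical, and that $|x_1|\ge\dots\ge|x_{n-1}|$.

\smallskip\noindent
\textbf{Step 1: decay.} Put $q=4C_3+C_4$. Let $0\le i\le s/2$, $\alpha=\{1,\dots,i\}$ and $d_j=(A/A_\alpha)_{jj}\le1$. The normalization of $A/A_\alpha$ has level at least $s/2$ and satisfies the hypotheses of Lemma~\ref{lem:conc}(a). It has the critical vector $y_j=x_j\sqrt{d_j}$. By Lemma~\ref{lem:conc}(b), at least $4C_3$ of the indices $i+1,\dots,i+q$ satisfy $|y_j|\ge|x_{i+q}|/2$. Hence $2C_3|x_{i+q}|\le C_3|x_{i+1}|$. In particular,
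\begin{equation}\label{eq:decay}
|x_{j+q}|\le|x_j|/2\qquad(1\le j\le s/2).
\end{equation}

\smallskip\noindent
\textbf{Step 2: elimination.} Let $m=\lfloor s/2\rfloor$. Changing the sign of $x$ if necessary, choose $\beta\subseteq\{1,\dots,2p\}$ with $|\beta|=p$ and $x_\beta\ge0$. Put
\[
\alpha=\{1,\dots,m\}\setminus\beta,\qquad B=A/A_\alpha,\qquad B'=A/A_{\alpha\cup\{n\}} .
\]
Both matrices have level between $s/2$ and $s$, and entries in $[-1,1]$. Eliminate $x_n$ from $(B+te_ne_n^T)x_{\bar\alpha}=0$ by means of the last equation. With $\tau=b_{nn}/(b_{nn}+t)\in(0,1]$, we get
\begin{equation}\label{eq:row}
\sum_{i\notin\alpha\cup\{n\}}\big((1-\tau)b_{li}+\tau b'_{li}\big)x_i=0\qquad(m<l<n).
\end{equation}

\smallskip\noindent
\textbf{Step 3: choice of a row.} By Proposition~\ref{prop:basic}(b), at most $2ps$ of these rows $l$ have a nonnegative entry of $B$ or $B'$ in the columns $\beta$. Since $n\ge Ks$, there is $\gamma\subseteq\{m+1,\dots,n-1\}$ with $|\gamma|=\lfloor s/4\rfloor$, $B_{\gamma\beta}<0$ and $B'_{\gamma\beta}<0$.

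By Lemma~\ref{lem:conc}(b), all but $2C_4$ indices $i\in\beta\cup\gamma$ have $b_{ii},b'_{ii}\ge1/4$. Let $G$ and $G'$ be the deviations of the normalizations of $B$ and $B'$. By Theorems~\ref{thm:structure} and \ref{thm:orlicz}, all but $O(1)$ indices $j\in\beta$ satisfy
\[
\sum_{l\in\gamma}\big(|g_{jl}|+|g'_{jl}|\big)\le1/50 .
\]
The number of exceptions does not depend on $p$. So we can fix $p$ such that some $j\in\beta$ has both properties. For this $j$, at most $s/25$ indices $l\in\gamma$ have $|g_{jl}|+|g'_{jl}|>1/(2s)$. Choose $l\in\gamma$ outside these with $b_{ll},b'_{ll}\ge1/4$. Both normalizations have $(l,j)$ entry at most $-1/(2s)$. Therefore $b_{lj},b'_{lj}\le-1/(8s)$.

\smallskip
For this $l$, all terms of \eqref{eq:row} with $i\in\beta$ are nonpositive. Using \eqref{eq:decay} and $n\le s^2$, we obtain
\[
\frac{|x_{2p}|}{8s}\le\frac{x_j}{8s}\le\sum_{m<i<n}|x_i|\le s^2\,2^{-\lfloor(m-2p)/q\rfloor}|x_{2p}| .
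\]
As $s$ is large, $x_{2p}=0$. Thus $x$ is nonzero, has at most $2p<s$ nonzero entries, and satisfies $x^TAx=-tx_n^2\le0$. This contradicts Proposition~\ref{prop:basic}(a).
\end{proof}

The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following statements hold for all $1\le k<n$, where $s=n-k$:
\begin{itemize}
\item[(a)] If $k\le cs^2$, then every symmetric $\Ek$-matrix $A\in\R^{n\times n}$ has one negative and $n-1$ positive eigenvalues. In particular, $\det A<0$.
\item[(b)] If $k>s^2$ and $k\ge3$, then $\Ek$ contains a singular symmetric $n\times n$ $\Z$-matrix, and also one with positive determinant.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $c=1/(8K^3)$. We fix $s$ and use induction on $k$. The case $k=1$ is Theorem~\ref{thm:almost}. Let $k\ge2$ and $\alpha=\{1,\dots,n-1\}$. By the induction hypothesis, $A_\alpha$ has one negative and $n-2$ positive eigenvalues. If the scalar $A/A_\alpha$ is positive, we are done, because $A$ is congruent to $A_\alpha\oplus(A/A_\alpha)$.

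Otherwise, the vector with $x_\alpha=-A_\alpha^{-1}A_{\alpha n}$ and $x_n=1$ is critical. Lemma~\ref{lem:small} gives $s<k\le cs^2$, so $k>s>8K^3$. Put $r=\lceil\sqrt{2Kk}\rceil$. Then $r\le s$, since $2Kk\le s^2$, and
\[
Kr\le\sqrt{8K^3k}\le k+r\le2k\le r^2/K .
\]
The Schur complement on any $s-r$ indices of $\alpha$ has level $r$, order $k+r$ and a critical vector. This contradicts Lemma~\ref{lem:nocrit}.

(b) Let $0\le\theta<4s/(s+1)^2$ and $b=\sqrt{1-\theta}$. Consider the symmetric $\Z$-matrix
\[
A=I-\frac1s\begin{bmatrix}J&bJ\\ bJ&J\end{bmatrix},
\]
with diagonal blocks of orders $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Its principal submatrices of order $s$ are diagonally dominant with nonnegative diagonal, hence positive semidefinite. If $\alpha$ has $p$ indices in the first block and $q$ in the second, then
\[
s^2\det A_\alpha=(s-p)(s-q)-b^2pq=s(s-p-q)+\theta pq .
\]
For $p+q=s+1$, this is at most $-s+\theta(s+1)^2/4<0$. So no principal submatrix of order $s+1$ is copositive, and $A\in\Ek$.

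Finally, $s^2\det A=\theta\lfloor n^2/4\rfloor-sk$. This vanishes at $\theta_0=sk/\lfloor n^2/4\rfloor$ and is positive for $\theta>\theta_0$. Since
\[
n^2-k(s+1)^2=(k-1)(k-s^2)\ge2,
\]
we have $\theta_0\le4sk/(n^2-1)<4s/(s+1)^2$. Thus both cases occur.
\end{proof}

Unlike the sign of the determinant, the inverse $\Z$-matrix property fails from $k=3$ on, however large $n$ is.

\begin{example}
Let $3\le k<n$ and $s=n-k$. Put
\[
Q=\begin{bmatrix}1&-3/4\\-3/4&1\end{bmatrix}\oplus I_{n-2},\qquad v=\big(\tfrac12,\tfrac12,1,\dots,1\big)^T,\qquad A=Q-\tfrac1svv^T .
\]
The number $v_\alpha^TQ_\alpha^{-1}v_\alpha$ equals $|\alpha|-3/4$ if $\alpha$ contains exactly one of the indices $1,2$, and equals $|\alpha|$ otherwise. The matrix $A_\alpha$ is positive semidefinite exactly when this number is at most $s$, that is, when $|\alpha|\le s$. Hence $A$ is a symmetric $\Z$-matrix in $\Ek$. With $w=Q^{-1}v=(2,2,1,\dots,1)^T$, we have $A^{-1}=Q^{-1}-ww^T/k$. Its $(1,2)$ entry is $12/7-4/k>0$, so $A^{-1}$ is not a $\Z$-matrix.
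\end{example}

\section{Ranks of Symmetric Semimonotone Matrices of Exact Order $k$}\label{sec:rank}

In this section, we determine how small the rank can be beyond the threshold of Theorem~\ref{thm:main}. The lower bound combines Theorem~\ref{thm:structure} with two known devices: the stopping argument behind Hoffmann-J{\o}rgensen's inequality (see \cite[Chapter 6]{LT}) and Alon's use of entrywise powers \cite{Alon}.

\begin{theorem}\label{thm:rank}
Let $1\le k\le n-2$ and $s=n-k$. The least rank of a symmetric $n\times n$ $\Ek$-matrix is
\[
\Theta\big(\min\{n,\ s^3\log n\}\big),
\]
with constants independent of $n$ and $k$.
\end{theorem}

\begin{proof}
For the upper bound, take $F$ from Theorem~\ref{thm:rip} with $m=s+1$ and $\theta=1/(2s+2)$, and put
\[
A=F^TF-\tfrac{2}{2s+1}J .
\]
If $x$ has at most $s$ nonzero entries, then $x^TAx\ge\big(\frac1{2s+1}-\theta\big)\|x\|_2^2\ge0$. If $|\alpha|=s+1$, then $\one_\alpha^TA\one_\alpha\le(s+1)\big(\theta-\frac1{2s+1}\big)<0$. Hence $A$ has level $s$. Its rank is at most $n$ and is $O(s^3\log n)$.

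For the lower bound, let $A$ be normalized of level $s$. By Proposition~\ref{prop:basic}(b), a greedy choice gives a set $\alpha$ with $|\alpha|\ge n/s$ such that all off-diagonal entries of $A_\alpha$ are negative. The columns of $A_\alpha$ lie in the unit ball of $\ell_\infty$ and are at mutual distance at least $1$. Comparing volumes in their span gives $n/s\le3^{\rank A}$. Together with $\rank A\ge1$, this settles the case of bounded $s$. By Theorem~\ref{thm:main}(a), we may therefore assume that $s$ exceeds a large absolute constant and that $n>cs^2$. In particular, $n\ge5s$.

\smallskip\noindent
\textbf{Step 1: small entries.} Put $t=C_0/s$. Suppose that $\{i_1,j_1\},\dots,\{i_s,j_s\}$ are disjoint pairs with $|h_{i_aj_a}|>t$. Take independent uniform signs $\sigma_a$, and put $x=\sum_a\sigma_ae_{i_a}$ and $y=\sum_a\sigma_a\operatorname{sgn}(h_{i_aj_a})e_{j_a}$. Then $\mathbb E\,x^THy>C_0$, contrary to Theorem~\ref{thm:structure}. So a maximal family of such pairs has fewer than $s$ members. Deleting them leaves a set $\omega$ with $|\omega|\ge n/2$ such that all entries of $H_\omega$ have modulus at most $t$.

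\smallskip\noindent
\textbf{Step 2: random sums.} Now draw $i_1,\dots,i_s$ uniformly from $\omega$, independently of each other and of the signs, and put $z=\sum_a\sigma_ae_{i_a}$. Unless some index is drawn three times, $N(z)\le2$. In that case, \eqref{eq:top} shows that fewer than $s$ entries of $Hz$ have modulus greater than $2t$. Hence the mean over $j\in\omega$ of $\pi_j=\Pr(|(Hz)_j|>2t)$ is at most
\[
s/|\omega|+s^3/|\omega|^2=O(n^{-1/2}).
\]
Let $P=\lfloor\frac14\log n\rfloor$. As $n$ is large, there is $\gamma\subseteq\omega$ with $|\gamma|\ge|\omega|/2$ and $\pi_j\le4^{-P-1}$ for all $j\in\gamma$.

Fix $j\in\gamma$. Then $S=(Hz)_j$ is a sum of $s$ independent copies of the symmetric variable $X=\sigma_1h_{ji_1}$, and $|X|\le t$. Cut the walk of partial sums each time it has moved by more than $2t$ since the previous cut. Each completed piece moves by at most $3t$. By L\'evy's inequality, given the past, a further piece is completed with probability at most $2\pi_j$. Thus $\Pr(|S|>3ut)\le(2\pi_j)^u$ for integers $u\ge0$. Using $u+1\le2^u$, we get, for $1\le p\le P$,
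\begin{equation}\label{eq:moment}
\mathbb ES^{2p}\le\sum_{u\ge0}\big(3(u+1)t\big)^{2p}(2\pi_j)^u\le2(3t)^{2p}.
\end{equation}

Put $b=\min\{P,s\}$, $q=\lfloor P/b\rfloor$ and $p=bq$, so that $P/2\le p\le P$. All terms in the multinomial expansion of $\mathbb ES^{2p}$ are nonnegative. Keeping those in which $b$ summands occur with exponent $2q$ gives
\[
\mathbb ES^{2p}\ge\binom sb\frac{(2p)!}{((2q)!)^b}\big(\mathbb EX^{2q}\big)^b\ge\Big(\frac sb\Big(\frac b\eu\Big)^{2q}\,\mathbb EX^{2q}\Big)^b .
\]
Either $q=1$ or $b=s$, so $b/s=(b/s)^q$. Comparison with \eqref{eq:moment} yields
\begin{equation}\label{eq:power}
\frac1{|\omega|}\sum_{i\in\omega}h_{ji}^{2q}=\mathbb EX^{2q}\le2R^{-q}\quad(j\in\gamma),\qquad\text{where } R=\frac{s^3b}{9\eu^2C_0^2}.
\end{equation}

\smallskip\noindent
\textbf{Step 3: entrywise powers.} The matrix $I+H_\gamma=A_\gamma+J/s$ has rank $d\le\rank A+1$. Let $M$ be its entrywise $q$th power. Its rows are spanned by the entrywise monomials of degree $q$ in $d$ vectors, so
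\[
\rank M\le\binom{d+q-1}{q}\le\Big(\frac{\eu(d+q)}q\Big)^q .
\]
On the other hand, $M$ is symmetric, and its diagonal entries are equal and at least $1$. The Cauchy--Schwarz inequality for its eigenvalues and \eqref{eq:power} give
\[
\frac1{\rank M}\le\frac{\tr(M^2)}{(\tr M)^2}\le\frac4n+\frac4{R^q}.
\]
Therefore $d+q\ge\frac q{8\eu}\min\{n^{1/q},R\}$. If $q>1$, then $b=s$ and $n^{1/q}\ge\eu^{4s}\ge s^4\ge R$. So in all cases
\[
d+q\ge\frac1{8\eu}\min\{n,qR\}.
\]
Since $s$ is large and $q\le\log n$, the term $q$ is at most half of the right side. Finally, $qR\ge s^3P/(18\eu^2C_0^2)$, which completes the proof.
\end{proof}

\begin{remark}
The assumption $s\ge2$ in Theorem~\ref{thm:rank} is needed. For every $n\ge3$, the matrix with entries $-(i-j)^2$ has level $1$ and rank $3$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:structure} uses compactness and gives no numerical value of $C_0$ or $c$. It also uses symmetry throughout. This leaves two questions.
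\begin{itemize}
\item Does Theorem~\ref{thm:main}(a) hold with any fixed $c<1$ once $s$ is large?
\item Is the determinant negative in a range $1\le k\le cs^2$ for nonsymmetric $\Z$-matrices in $\Ek$?
\end{itemize}
\end{remark}

\end{document}
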